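\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\sd}{\mathbin{\triangle}}
\newtheorem{fact}{Fact}

\begin{document}
\title{Fully dynamic greedy permutations in doubling metrics: a threshold at the golden ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how closely Gonzalez's farthest-first order can be followed when a pointset from a doubling metric undergoes insertions and deletions. An ordering is $c$-greedy if each point is, within a factor $c$, the farthest from its predecessors. Listing a dynamic cover tree level by level gives $c=4$. We show that the threshold for efficient maintenance is the golden ratio $\varphi=(1+\sqrt5)/2$. For every $c<\varphi$, any algorithm, even a randomized or offline one, can be forced to move $\Omega(n)$ of the $n$ points per update, in a space of doubling dimension at most $5$ and aspect ratio $\Delta<n$. For every fixed $c>\varphi$ and every fixed doubling dimension, a deterministic algorithm maintains a $c$-greedy ordering in worst-case update time $2^{O(\sqrt{\log\Delta\log\log\Delta})}=\Delta^{o(1)}$. For $c>2$, time $O(\log\Delta)$ suffices. As a consequence, one can maintain a single list whose first $k$ points, for every $k$, are a $(1+\sqrt5+\epsilon)$-approximate solution to both $k$-center and remote-edge diversity maximization. The corresponding factor for the cover tree is $8$.
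\end{abstract}

\section{Introduction}
A \emph{greedy permutation} of a finite metric space starts from any point and repeatedly appends a point farthest from those already listed. For every $k$, its first $k$ points are a $2$-approximate solution to $k$-center \cite{Gonzalez85} and to remote-edge diversity maximization \cite{RaviRT94}. One ranking thus summarizes the data at all resolutions, and a user who asks for more representatives keeps the ones already received.

For data that change over time, Pellizzoni, Pietracaprina and Pucci \cite{PellizzoniPP23} showed that one \emph{cover tree} can serve clustering and diversity queries for all $k$. Its levels resemble the prefixes of a greedy permutation, but only up to a factor $4$. Their algorithms therefore extract a coreset from the tree and cluster it anew at each query, and the answers for different $k$ need not be nested. This raises the question studied here: \emph{how greedy can the maintained order itself be?}

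The two objects are built in opposite directions. In a cover tree each level is selected from the finer one below it, so an update affects a bounded number of points per level. In a greedy permutation the coarse choices constrain the fine ones, and the effects of one change may multiply from scale to scale. We find the amount of slack at which this cascade can be stopped.

\subsection{Related work}
In the static setting, $(1+\epsilon)$-greedy permutations can be computed in near-linear time in doubling metrics \cite{HarPeledM06,ChubetSS24} and in sparse graphs \cite{EppsteinHS15}. Chubet, Sheehy and Sheth \cite{ChubetSS24} also merge two approximate greedy trees in linear time.

Fully dynamic $(2+\epsilon)$-approximations to $k$-center are known for a fixed $k$ in general metrics \cite{ChanGS18,BateniEFHJMW23}, and for a $k$ given at query time in doubling metrics \cite{GoranciHLSS21,GanG23,PellizzoniPP23}. The latter algorithms either choose among several hierarchies or do the clustering at query time. They do not maintain one ordering with this guarantee.

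The dynamic orderings we know of come from hierarchies of nets \cite{KrauthgamerL04,BeygelzimerKL06,PellizzoniPP23}. With ratio $\alpha$ between consecutive scales, such a hierarchy is $\alpha^2/(\alpha-1)$-greedy. This bound is at best $4$, which gives the factor $8$ for $k$-center. Schmidt and Sohler \cite{SchmidtS19} remark that one update may change Gonzalez's order completely. They use a relaxed hierarchy to maintain a $16$-approximation for all $k$ in low-dimensional Euclidean space, with nested clusters as well as nested centers. We are not aware of a sublinear-time dynamic algorithm for $c$-greedy permutations with $c<4$, or of a lower bound for any $c>1$.

\subsection{Our contributions}
Let $\varphi=(1+\sqrt5)/2$. Let $D$ denote the doubling dimension and $\Delta$ a bound on the aspect ratio.
\begin{enumerate}
\item For $c<\varphi$, maintaining a $c$-greedy permutation of $n$ points requires moving $\Omega(n)$ points per update, already for $D\le5$ and $\Delta<n$ (Theorem~\ref{thm:lower}).
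\item For fixed $D$ and $\epsilon>0$, a $(\varphi+\epsilon)$-greedy permutation can be maintained deterministically in worst-case time $2^{O(\sqrt{\log\Delta\log\log\Delta})}$ (Theorem~\ref{thm:main}). This is our main result. For polynomial aspect ratio, the cost of an update thus drops from $\Omega(n)$ to $n^{o(1)}$ as $c$ crosses $\varphi$.
\item A simpler algorithm maintains a $(2+\epsilon)$-greedy permutation in worst-case time $(2/\epsilon)^{O(D)}\log\Delta$ (Theorem~\ref{thm:two}).
\item The two algorithms lower the factor $8$ for nested dynamic solutions to $k$-center and remote-edge to $1+\sqrt5+\epsilon$ and $4+\epsilon$, respectively (Corollary~\ref{cor:apps}).
\end{enumerate}

The main result rests on a variant of the greedy process that almost forgets where it started. After $M$ scales, changing one initial center alters only polynomially many selected points, although exponentially many may be within reach (Theorem~\ref{thm:forget}). We borrow several standard ideas. Permutations are read off chains of nets with slowly decreasing radii, as in \cite{EppsteinHS15}. Greedy selection is made local by scanning color classes, as in distributed computing \cite{Linial92}. The possible states of the process are merged two at a time, as in the construction of reset words for automata \cite{Eppstein90}. Theorem~\ref{thm:two} uses hierarchies of large base, as in \cite{GoranciHLSS21,PellizzoniPP23}.

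Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:chains} develops the forgetful process, which Section~\ref{sec:maintain} turns into a data structure. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
Let $(U,\dist)$ be a metric space in which distances are evaluated in constant time. The current pointset is $S\subseteq U$, with $n=|S|$, and an update inserts or deletes one point. Distances between distinct points of $S$ always lie in $[1,\Delta]$, for a known $\Delta\ge4$. We write $B(x,r)$ for the closed ball, $\dist(x,C)=\min_{y\in C}\dist(x,y)$ with $\dist(x,\emptyset)=\infty$, and $r_C(S)=\max_{x\in S}\dist(x,C)$. A set is \emph{$r$-separated} if its pairwise distances exceed $r$. The symmetric difference is denoted by $\triangle$.

\subsection{Greedy permutations}
\begin{definition}[see \cite{ChubetSS24}]
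An ordering $p_1,\dots,p_n$ of $S$, with prefixes $C_k=\{p_1,\dots,p_k\}$, is \emph{$c$-greedy} if $r_{C_k}(S)\le c\cdot\dist(p_{k+1},C_k)$ for all $1\le k<n$.
\end{definition}

The ordering is to be stored explicitly, for instance as a linked list. The \emph{recourse} of an update is the least number of points whose removal from the old and the new ordering leaves the same sequence. Up to a constant factor, it is a lower bound on the update time.

A \emph{chain} is a sequence $N_0\subseteq N_1\subseteq\dots\subseteq N_I=S$ whose first nonempty member is a singleton. It yields an ordering by listing the \emph{blocks} $N_0,N_1\setminus N_0,N_2\setminus N_1,\dots$ in turn, each in arbitrary order. The next fact is immediate.

\begin{fact}\label{fact:chain}
Suppose that for each $i$ with $N_{i-1}\neq\emptyset$ there is a $t$ such that $N_i$ is $t$-separated and $r_{N_{i-1}}(S)\le ct$. Then the ordering is $c$-greedy.
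\end{fact}

We keep each block as a doubly linked list. After an update, the nonempty blocks are linked together in $O(I)$ time.

\subsection{Doubling dimension and cover trees}
We assume that $U$ has doubling dimension at most $D$, with $D\ge1$. That is, every ball can be covered by at most $2^D$ balls of half the radius. We use the standard packing bound.

\begin{fact}\label{fact:pack}
For $R\ge r$, a ball of radius $R$ contains at most $(4R/r)^D$ points of an $r$-separated set.
\end{fact}

A \emph{cover tree of base $\alpha\ge2$} has levels $S=L_{-1}\supseteq L_0\supseteq\dots\supseteq L_J$, where $J=\lceil\log_\alpha\Delta\rceil$ and $L_\ell$ is a maximal $\alpha^\ell$-separated subset of $L_{\ell-1}$. Each point of $L_{\ell-1}$ has a parent in $L_\ell$ within distance $\alpha^\ell$, and $L_J$ is a singleton. We set $L_\ell=S$ for $\ell<-1$ and $L_\ell=L_J$ for $\ell>J$. Summing along parents gives $r_{L_\ell}(S)\le\alpha^{\ell+1}/(\alpha-1)$. The following is essentially known \cite{KrauthgamerL04,BeygelzimerKL06,PellizzoniPP23}, and we prove it in the form we need.

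\begin{lemma}\label{lem:tree}
Given $x\in U$ and $R\ge2$, the sets $L_\ell\cap B(x,R\alpha^\ell)$, for $-1\le\ell\le J$, can be listed in total time $(\alpha R)^{O(D)}\log\Delta$. A point $p$ can be inserted or deleted in time $\alpha^{O(D)}\log\Delta$, so that each $L_\ell$ changes only inside $B(p,\alpha^\ell)$.
\end{lemma}
\begin{proof}
The parent of a point of $L_{\ell-1}\cap B(x,R\alpha^{\ell-1})$ lies in $B(x,R\alpha^\ell)$, because $R/\alpha+1\le R$. Hence one descent finds all the sets, and Fact~\ref{fact:pack} bounds its cost.

For an update, list these sets with $x=p$ and $R=2$. Then add $p$ to $L_{-1}$, or remove it from all levels, and process $\ell=0,\dots,J$. A point of $L_{\ell-1}$ without a parent is new to that level or was a child of $p$, so by induction it lies in $B(p,\alpha^\ell)$. For each such point in turn, look for a parent in $L_\ell\cap B(p,2\alpha^\ell)$, and add the point to $L_\ell$ if there is none. \qed
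\end{proof}

\section{Rigidity below the golden ratio}\label{sec:lower}
We build a space in which all distances are powers of $\varphi$. There, a $c$-greedy ordering with $c<\varphi$ must be exactly greedy. Let $\rho_j=\varphi^{-j}$, so that $\rho_{j-1}=\rho_j+\rho_{j+1}$.

A \emph{gadget} has two points $(v,0)$ and $(v,1)$ for each node $v$ of a complete binary tree of height $h\ge1$. The two points at the root, whose depth is $0$, are its \emph{triggers}. Consider distinct points $(u,s)$ and $(v,s')$, and let $j$ be the depth of the lowest common ancestor of $u$ and $v$. The pair is \emph{stretched} if $s=s'$ and $u,v$ are siblings or parent and child. Its distance is $\rho_{j-1}$ if it is stretched, and $\rho_j$ otherwise.

The space $U_h$ consists of three gadgets. Two points of different gadgets are at distance $\varphi^2$ if at least one is a trigger, and at distance $\varphi$ otherwise. (Scaling by $\varphi^h$ would make the minimum distance $1$.)

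\begin{lemma}
$U_h$ is a metric space of doubling dimension at most $5$ and aspect ratio $\varphi^{h+2}$.
\end{lemma}
\begin{proof}
Without stretching, a gadget is an ultrametric. So within a gadget it suffices to check $\dist(x,y)\le\dist(x,z)+\dist(z,y)$ for a stretched pair $x,y$, at distance $\rho_{j-1}$, and a third point $z$. Both $x$ and $y$ have depth at most $j+1$, so both summands are at least $\rho_{j+1}$. By the ultrametric inequality one of them is at least $\rho_j$. The sum is thus at least $\rho_{j-1}$.

A triangle meeting three gadgets has all sides in $\{\varphi,\varphi^2\}$, and $\varphi^2<2\varphi$. Finally, let $x,y$ share a gadget and let $z$ lie in another. Then $\dist(x,y)\le\varphi$. The distances from $z$ to $x$ and $y$ can differ only if exactly one of $x,y$ is a trigger, and then they differ by at most $\varphi^2-\varphi=1\le\dist(x,y)$.

The points in the subtree of a node of depth $j$ have diameter at most $\rho_{j-1}$. A ball of radius in $[\rho_j,\rho_{j-1})$, with $j\ge0$, is a singleton or lies in one such subtree. It is then covered by $14$ single points and $8$ subtrees of diameter at most $\rho_{j+2}<\rho_j/2$. For radii at least $\varphi$, the whole space is covered by $18$ single points and $12$ subtrees of diameter at most $\rho_1<\varphi/2$. So $30$ balls always suffice. The extreme distances are $\rho_h$ and $\varphi^2$. \qed
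\end{proof}

For $s\in\{0,1\}$, let $S^s$ consist of all non-trigger points and the three triggers with second coordinate $s$. Then $n=|S^s|=3(2^{h+2}-3)>\varphi^{h+2}$.

\begin{lemma}\label{lem:rigid}
In every $1$-greedy ordering of $S^s$, at least two gadgets have the following property: for each node $v$, the first listed point of the subtree of $v$ is $(v,s)$.
\end{lemma}
\begin{proof}
Suppose that the first listed point $x$ of some gadget is not its trigger. If another non-trigger point preceded $x$, then $x$ would be at distance $\varphi$ from its predecessors, while the trigger would be at distance $\varphi^2$ from them. Hence $x$ is the first non-trigger point of the whole ordering. So in at least two gadgets the property holds at the root.

In such a gadget, assume it holds at a node $u$ of depth $j$, with children $v$ and $v'$. Let $Z$ be the set of points of $S^s$ in the subtree of $u$, other than $(u,s)$, $(v,s)$ and $(v',s)$. Each point of $Z$ is at distance $\rho_j$ from $(u,s)$, which precedes it. Each point outside $Z\cup\{(v,s)\}$ is at distance at least $\rho_{j-1}$ from $(v,s)$. Therefore the first point of $Z$ cannot precede $(v,s)$. Since $Z$ contains all other points of the subtree of $v$, the property holds at $v$, and likewise at $v'$. \qed
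\end{proof}

\begin{theorem}\label{thm:lower}
Let $1\le c<\varphi$. For infinitely many $n$, there are a space with $D\le5$ and $\Delta<n$ and arbitrarily long update sequences, on sets of at most $n$ points, along which every choice of $c$-greedy orderings has amortized recourse $\Omega(n)$.
\end{theorem}
\begin{proof}
Insert $S^0$, and then alternate between $S^0$ and $S^1$ at least $n$ times. Each switch takes three deletions and three insertions. The orderings before and after a switch are $1$-greedy, and some gadget has the property of Lemma~\ref{lem:rigid} in both. In that gadget, the $(n-3)/6$ disjoint non-trigger pairs $\{(v,0),(v,1)\}$ all reverse their order. The six updates thus have total recourse at least $(n-3)/6$. \qed
\end{proof}

The sequence is fixed in advance, so the bound also applies to randomized and offline algorithms.

\section{Guided chains}\label{sec:chains}
We now show that such rigidity disappears above $\varphi$. The set $S$ is fixed throughout this section. Choose an integer $g\ge3$ and define $\eta$, $\gamma$ and the \emph{scales} $t_i$ by
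\[
1+\eta=\varphi^{1/g},\qquad \gamma=(1+\eta)\varphi<2,\qquad t_i=\Delta(1+\eta)^{1-i}\quad(i\ge0).
\]
Note that $t_{i+g}=t_i/\varphi$. The identity $\varphi-1=1/\varphi$ enters through
\begin{equation}\label{eq:golden}
\gamma-1\ge1/\varphi+\eta .
\end{equation}
Here and in Section~\ref{sec:golden}, asymptotic notation hides constants depending on $D$ and $g$.

Take a cover tree of base $2$. The \emph{ground set} $G_i$ is its level $L_\ell$ for the largest $\ell$ with $2^{\ell+1}\le\eta t_i$. Then $G_i\subseteq G_{i+1}$, $r_{G_i}(S)\le\eta t_i$, and $G_i$ is $(\eta t_i/4)$-separated. By Fact~\ref{fact:pack},
\begin{equation}\label{eq:pack}
|G_i\cap B(x,Rt_i)|\le(16R/\eta)^D\qquad\text{for all }x\in U,\ R\ge1 .
\end{equation}
Define the constants
\[
\kappa=\lceil(32/\eta)^D\rceil,\quad K=4\kappa,\quad \Lambda=K(1+\eta)/\eta,\quad \mu=\lceil(32\Lambda/\eta)^D\rceil ,
\]
and note that $\Lambda\ge K+2$. Each $G_i$ carries two colorings. The first, $\chi_i$, uses $\kappa$ colors and distinguishes points within distance $2t_i$. The second, $\psi_i$, uses $\mu$ colors and distinguishes points within distance $2\Lambda t_i$. By (\ref{eq:pack}), any partial coloring of either kind can be extended greedily.

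\subsection{Steps and runs}
Given a set $N\subseteq G_i$ and a set $P\subseteq G_i$, called the \emph{advice}, the set $\Step_i(N,P)$ is obtained from $N$ in two phases.
\begin{enumerate}
\item Scan $P$ by increasing $\chi_i$. Add each point whose distance from the current set exceeds $t_i$.
\item Scan $G_i$ by increasing $\chi_i$. Add each point whose distance from the current set exceeds $\gamma t_i$.
\end{enumerate}
Thus advised points are taken as soon as separation allows, and other points only when covering requires it.

\begin{lemma}\label{lem:valid}
Let $N_0=\emptyset$ and $N_i=\Step_i(N_{i-1},P_i)$ for $1\le i\le I$, where $t_I<1/3$. Whatever the advice, these sets form a chain whose ordering is $\varphi^{1+3/g}$-greedy.
\end{lemma}
\begin{proof}
For $i\ge1$, the set $N_i$ is $t_i$-separated and $r_{N_i}(S)\le(\gamma+\eta)t_i$. In particular $N_1$ is a singleton and $N_I=S$. Fact~\ref{fact:chain} applies with $c=(\gamma+\eta)(1+\eta)\le\varphi(1+\eta)^3$. \qed
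\end{proof}

A step consists of $2\kappa$ rounds, one per phase and color. Points scanned in the same round do not affect one another, and each decision looks only to distance $2t_i$. This gives the following.

\begin{fact}\label{fact:local}
Whether $x\in\Step_i(N,P)$ depends only on the restrictions of $N$, $P$, $G_i$ and $\chi_i$ to $B(x,Kt_i)$.
\end{fact}

For the rest of the section we consider a \emph{window} of $M\ge2$ consecutive steps. We renumber them $1,\dots,M$ and rescale distances so that $t_0=1$. Given advice $P_1,\dots,P_M$, the \emph{run} from a set $H\subseteq G_0$ is
\[
N_0(H)=H,\qquad N_i(H)=\Step_i(N_{i-1}(H),P_i).
\]
The set $H$ need not be $t_0$-separated. All runs use the same advice. Since $K\sum_{m\ge i}t_m\le\Lambda t_i$, repeated use of Fact~\ref{fact:local} shows that differences travel a bounded distance.

\begin{fact}\label{fact:speed}
Let $E_i=N_i(H)\sd N_i(H')$. If $u\in E_m$ and $1\le i\le m$, then $\dist(u,E_{i-1})\le\Lambda t_i$.
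\end{fact}

\subsection{Advice for two runs}
To bring two sets $X,Y\subseteq G_i$ together, we advise the points of both, along with all points that both could accept:
\[
\Pi_i(X,Y)=X\cup Y\cup\{x\in G_i:\dist(x,X\cup Y)>t_i\}.
\]

\begin{lemma}\label{lem:pair}
Let $t=t_i$, $\Pi=\Pi_i(X,Y)$, $X'=\Step_i(X,\Pi)$ and $Y'=\Step_i(Y,\Pi)$. The following statements hold, also with the roles of $X$ and $Y$ exchanged.
\begin{itemize}
\item[(a)] Every point of $S$ is within distance $(1+\eta)t$ of $X'\cup Y'$.
\item[(b)] Let $u\in X'\setminus(X\cup Y')$. Then $\dist(u,X'\setminus\{u\})>\gamma t$ and $\dist(u,Y')>t/\varphi$. Moreover, every $w\in S\cap B(u,t/\varphi)$ satisfies $\dist(w,Y')\le(1+\eta)t$.
\item[(c)] Let $u\in X$. Then $\dist(u,Y')\le t$. Moreover, every $w\in Y'\setminus(X\cup Y)$ with $\dist(w,u)\le t$ satisfies $\dist(w,Y)>\gamma t$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $X^+$ and $Y^+$ be the sets after the first phase, and let $F=\Pi\setminus(X\cup Y)$. No point of $X\cup Y$ is within distance $t$ of $F$, so both executions accept the same points of $F$ in that phase. Hence $X^+\subseteq X\cup Y^+$. Every point of $\Pi$ is within distance $t$ of $X^+$, and also within distance $t$ of $Y^+$. Every point of $G_i\setminus\Pi$ is within distance $t$ of $X\cup Y$. Therefore
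\begin{equation}\label{eq:union}
\dist(x,X^+\cup Y^+)\le t\qquad\text{for all }x\in G_i ,
\end{equation}
which implies (a).

In (b) we have $u\notin X^+$, so $u$ was added in the second phase. This gives $\dist(u,X'\setminus\{u\})>\gamma t$, and in particular $\dist(u,X^+)>\gamma t$. Next, every $y\in Y'$ is within distance $t$ of $X^+$. Indeed, either $y\in Y^+\subseteq\Pi$, or $\dist(y,Y^+)>\gamma t$ and (\ref{eq:union}) applies. Hence $\dist(u,Y')>(\gamma-1)t\ge t/\varphi$. Finally, let $w\in S\cap B(u,t/\varphi)$ and choose $x\in G_i$ within distance $\eta t$ of $w$. By (\ref{eq:golden}), $\dist(x,u)\le(\gamma-1)t$, so $\dist(x,X^+)>t$. By (\ref{eq:union}), $\dist(x,Y^+)\le t$, and (b) follows.

In (c), the first claim holds because $u\in\Pi$. For the second, $w\notin\Pi$, so $w$ was added in the second phase. \qed
\end{proof}

\subsection{Advice for all runs}
The advice must be chosen without knowing $H$. Near any one point, however, there are only constantly many possibilities for $H$. Let $\sigma_0,\dots,\sigma_q$ be all subsets of the colors of $\psi_0$, so that $q=2^\mu-1$. Put
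\[
H^j=\psi_0^{-1}(\sigma_j),\qquad N^j_i=N_i(H^j),\qquad E^j_i=N^0_i\sd N^j_i .
\]
We define these \emph{reference runs} and the advice together, by induction on $i$. For $z\in G_i$, let $j_i(z)$ be the least $j\ge1$ with $\dist(z,E^j_{i-1})\le2\Lambda t_i$, or $0$ if there is none. Set
\begin{equation}\label{eq:advice}
P_i=\bigl\{z\in G_i:\ z\in\Pi_i\bigl(N^0_{i-1},N^{j_i(z)}_{i-1}\bigr)\bigr\}.
\end{equation}
In words, each location works on the first reference run that still differs from run $0$ nearby. Let
\[
W_j=\bigcup_{1\le j'\le j}\ \bigcup_{0\le i\le M}E^{j'}_i\qquad(0\le j\le q).
\]
Our aim is to show that $W_q$ is sparse.

Fix $j\ge1$, and write $X_i=N^0_i$, $Y_i=N^j_i$ and $E_i=E^j_i$. A point $u$ is \emph{disputed} if it belongs to some $E_i$. Its \emph{birth} $b(u)$ is the least $i$ with $u\in X_i\cup Y_i$. Since runs only grow, the indices $i$ with $u\in E_i$ form an interval starting at $b(u)$. A disputed point $u$ is \emph{regular} if
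\[
b(u)>g\qquad\text{and}\qquad\dist(u,W_{j-1})>3\Lambda t_{b(u)-g},
\]
and \emph{irregular} otherwise. Around a regular point, the other reference runs do not interfere.

\begin{lemma}\label{lem:asif}
Let $u\in E_m$ be regular and let $b(u)-g\le i\le m$. Inside $B(u,2t_i)$, the sets $X_i,Y_i$ coincide with the sets $X',Y'$ of Lemma~\ref{lem:pair} for $X=X_{i-1}$ and $Y=Y_{i-1}$.
\end{lemma}
\begin{proof}
Let $z\in G_i\cap B(u,\Lambda t_i)$. By Fact~\ref{fact:speed}, $\dist(z,E_{i-1})\le2\Lambda t_i$. By regularity, $\dist(z,W_{j-1})>2\Lambda t_i$. Hence $j_i(z)=j$. So $P_i$ agrees with $\Pi_i(X_{i-1},Y_{i-1})$ on $B(u,\Lambda t_i)$. Since $\Lambda\ge K+2$, Fact~\ref{fact:local} gives the claim. \qed
\end{proof}

The next two lemmas show that a regular dispute ends within $g$ steps, and that it can only arise next to a dispute which did not end within $g$ steps. Regular disputes therefore cannot reproduce.

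\begin{lemma}\label{lem:life}
If $u$ is regular and $b(u)+g\le M$, then $u\notin E_{b(u)+g}$.
\end{lemma}
\begin{proof}
Let $b=b(u)$, $\tau=t_b$ and $Q=B(u,\tau/\varphi)$. Suppose that $u\in E_{b+g}$. By symmetry, assume that $u\in X_b$ and $u\notin Y_{b+g}$. Lemma~\ref{lem:asif} applies to all steps $i\in[b,b+g]$, and for these steps $t_i\ge\tau/\varphi$.

Apply Lemma~\ref{lem:pair}(b) at step $b$. As $1/\varphi+1+\eta<2$, its conclusions involve only points of $B(u,2\tau)$. We obtain $Y_b\cap Q=\emptyset$ and
\begin{equation}\label{eq:covered}
\dist(w,Y_b)\le(1+\eta)\tau\qquad\text{for all }w\in S\cap Q .
\end{equation}
By Lemma~\ref{lem:pair}(c) at step $b+g$, the set $Y_{b+g}$ meets $B(u,t_{b+g})=Q$. Let $i\in(b,b+g]$ be the first step at which $Y_i$ meets $Q$, and let $w\in Y_i\cap Q$. Then $w\ne u$ and $w\notin Y_{i-1}$. The acceptance tests in steps $b,\dots,i-1$ ensure that $u$ is at distance more than $t_{i-1}$ from every other point of $X_{i-1}$, so $w\notin X_{i-1}$. Now Lemma~\ref{lem:pair}(c) at step $i$ gives
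\[
\dist(w,Y_b)\ge\dist(w,Y_{i-1})>\gamma t_i\ge\gamma\tau/\varphi=(1+\eta)\tau ,
\]
contradicting (\ref{eq:covered}). \qed
\end{proof}

\begin{lemma}\label{lem:parent}
Every regular point $u$ is within distance $2t_{b(u)}$ of an irregular point.
\end{lemma}
\begin{proof}
Let $b=b(u)$ and assume by symmetry that $u\in X_b\setminus Y_b$. Lemma~\ref{lem:asif} applies to steps $b-g$ and $b$. By Lemma~\ref{lem:pair}(a) at step $b-g$, there is a point $z\in X_{b-g}\cup Y_{b-g}$ with
\[
\dist(u,z)\le(1+\eta)t_{b-g}=\gamma t_b<2t_b .
\]
Since $u$ is born at step $b$, we have $z\ne u$. Lemma~\ref{lem:pair}(b) at step $b$ then gives $z\notin X_b$. So $z\in Y_{b-g}\setminus X_b$. This means that $z\in E_b$ and $b(z)\le b-g$, whence $z\in E_{b(z)+g}$. By Lemma~\ref{lem:life}, $z$ is irregular. \qed
\end{proof}

\begin{lemma}\label{lem:sparse}
Every ball of radius $1$ contains $O(M^{2q})$ points of $W_q$.
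\end{lemma}
\begin{proof}
For $Z\subseteq S$ let $\nu(Z)=\max_{x\in U}|Z\cap B(x,1)|$. For a constant $R\ge1$ let
\[
Z^{[R]}=\bigcup_{0\le i\le M}\{u\in G_i:\dist(u,Z)\le Rt_i\}.
\]
Only points of $Z\cap B(x,R+1)$ contribute to $Z^{[R]}\cap B(x,1)$. By the doubling property there are $O(\nu(Z))$ of them, and by (\ref{eq:pack}) each contributes $O(1)$ points for each $i$. Hence $\nu(Z^{[R]})=O(M\nu(Z))$.

Fix $j\ge1$ and let $Z$ be the set of irregular points for this $j$. A disputed point $u$ lies in $G_{b(u)}$, and $t_{b-g}=\varphi t_b$. So $Z\subseteq G_g\cup W_{j-1}^{[3\varphi\Lambda]}$, where $\nu(G_g)=O(1)$ by (\ref{eq:pack}). By Lemma~\ref{lem:parent}, $W_j\subseteq W_{j-1}\cup Z\cup Z^{[2]}$. Therefore
\[
1+\nu(W_j)=O(M^2)\cdot\bigl(1+\nu(W_{j-1})\bigr).
\]
The claim follows, since $W_0=\emptyset$ and $q$ is a constant. \qed
\end{proof}

\begin{theorem}\label{thm:forget}
Under the advice (\ref{eq:advice}), all $H,H'\subseteq G_0$ satisfy
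\[
|N_M(H)\sd N_M(H')|=O(M^{2q})\cdot|H\sd H'| .
\]
Moreover, for $0\le i\le M$, whether $x\in N_i(H)$ depends only on the restrictions of $H$, the ground sets $G_0,\dots,G_M$ and their colorings to $B(x,\Lambda')$, where $\Lambda'=3\Lambda/\eta$.
\end{theorem}
\begin{proof}
Let $u\in N_M(H)\sd N_M(H')$. The points of $G_0\cap B(u,\Lambda)$ have distinct $\psi_0$-colors. So on this ball $H$ agrees with some $H^j$, and $H'$ agrees with some $H^{j'}$. By Fact~\ref{fact:speed},
\[
u\in N^j_M\sd N^{j'}_M\subseteq E^j_M\cup E^{j'}_M\subseteq W_q .
\]
By the same fact, $u$ is within distance $\Lambda$ of $H\sd H'$. A ball of radius $\Lambda$ is covered by $O(1)$ unit balls, so Lemma~\ref{lem:sparse} gives the bound.

For the second statement, whether $z\in G_i$ belongs to $P_i$ is determined by the sets $N^j_{i-1}$ inside $B(z,2\Lambda t_i)$. By Fact~\ref{fact:local}, step $i$ of the run from $H$ and of all reference runs, including the computation of the advice, thus looks to distance at most $(K+2\Lambda)t_i\le3\Lambda t_i$. These distances sum to at most $3\Lambda/\eta$. \qed
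\end{proof}

\section{Dynamic maintenance of greedy permutations}\label{sec:maintain}

\subsection{Factor $\varphi+\epsilon$}\label{sec:golden}
We return to the original indices and scales. Choose $g\ge3$ with $\varphi^{1+3/g}\le\varphi+\epsilon$. Let $I_0=O(\log\Delta)$ be the first index with $t_{I_0}<1/3$, let $M=\lceil\sqrt{I_0\log_2I_0}\,\rceil$, and let $I$ be the least multiple of $M$ with $I\ge I_0$. For $a=0,M,\dots,I-M$, the steps $a+1,\dots,a+M$ form a window, with its own advice (\ref{eq:advice}). We maintain the chain of Lemma~\ref{lem:valid} for this advice. Besides the cover tree and the blocks, we store for each point and each $i$ its colors and whether it belongs to $N_i$. The reference runs and the advice are not stored.

To insert or delete a point $p$, first update the cover tree. By Lemma~\ref{lem:tree}, each $G_i$ gains or loses $O(1)$ points, all in $B(p,t_i)$. Points leaving $G_i$ are removed from $N_i$. Points entering $G_i$ are colored greedily, and no other color changes.

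Then repair the windows in increasing order of $a$. Let $H$ and $H'$ be the set $N_a$ before and after the update. Their symmetric difference is known from the previous window, and is empty for $a=0$. For each $z\in\{p\}\cup(H\sd H')$, do the following.
\begin{enumerate}
\item List the points of $G_{a+M}\cap B(z,(2\Lambda'+1)t_a)$.
\item Using these points only, simulate the reference runs, the advice and the run from $H'$ through the window.
\item Store the resulting memberships in $N_{a+1},\dots,N_{a+M}$ for the listed points in $B(z,(\Lambda'+1)t_a)$.
\end{enumerate}
Finally, move each point whose memberships changed to its new block.

\begin{theorem}\label{thm:main}
For every fixed $D$ and $\epsilon>0$, this deterministic algorithm maintains a $(\varphi+\epsilon)$-greedy permutation of $S$, using $O(n\log\Delta)$ space and worst-case update time $2^{O(\sqrt{\log\Delta\log\log\Delta})}$.
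\end{theorem}
\begin{proof}
Consider the window starting at $a$. Its ground sets and colorings change only inside $B(p,t_a)$. By the second part of Theorem~\ref{thm:forget}, memberships in this window can change only within distance $(\Lambda'+1)t_a$ of $\{p\}\cup(H\sd H')$. By the same statement, the simulations compute them correctly there. So the chain is restored, and Lemma~\ref{lem:valid} gives the approximation factor.

Since $t_a/t_{a+M}=(1+\eta)^M$, by (\ref{eq:pack}) a ball of radius $O(t_a)$ contains $2^{O(M)}$ points of $G_{a+M}$. By Lemma~\ref{lem:tree}, the work for one point $z$ is therefore $2^{O(M)}\log\Delta$, including the final moves between blocks.

It remains to bound $\delta_a=|H\sd H'|$. Let $H''$ be the intersection of $H$ with the new $G_a$. Compare the old run from $H$ with the run from $H''$ in the new structure. Their inputs differ only inside $B(p,t_a)$. So their final sets differ only inside $B(p,(\Lambda'+1)t_a)$, that is, in $2^{O(M)}$ points. Next compare the runs from $H''$ and $H'$, both in the new structure. They share the same advice, and $H''\sd H'\subseteq H\sd H'$. The first part of Theorem~\ref{thm:forget} now gives
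\[
\delta_{a+M}\le2^{O(M)}+M^{O(1)}\delta_a,\qquad\delta_0=0 .
\]
Hence every $\delta_a$ is at most $2^{O(M)}M^{O(I/M)}=2^{O(\sqrt{I\log I})}$. Summing over the windows gives the time bound, which also absorbs the polylogarithmic cost of updating the tree and the colors. Each point stores $O(I)$ words. \qed
\end{proof}

The hidden constant is very large, because the number $q$ of reference runs is exponential in $(2/\epsilon)^{O(D^2)}$. Theorem~\ref{thm:main} serves to locate the threshold. The next algorithm has a much milder dependence on the parameters, and does not need to know $D$.

\subsection{Factor $2+\epsilon$}
In this subsection let $0<\epsilon\le1$ and $\eta=\epsilon/2$, and let $M$ be the least integer with $\alpha=(1+\eta)^M\ge1+1/\eta$. We keep a cover tree of base $\alpha$, for which $r_{L_\ell}(S)\le(1+\eta)\alpha^\ell$. For each $-1\le\ell<J$ we also keep sets
\[
L_{\ell+1}=N_{\ell,0}\subseteq N_{\ell,1}\subseteq\dots\subseteq N_{\ell,M},
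\]
where $N_{\ell,i}$ is a maximal $t_{\ell,i}$-separated subset of $L_\ell$, for $t_{\ell,i}=\alpha^{\ell+1}(1+\eta)^{-i}$. As $L_\ell$ is itself $\alpha^\ell$-separated, $N_{\ell,M}=L_\ell$. So the sequences for the different $\ell$ join into one chain.

After inserting or deleting $p$ in the cover tree, we repair each sequence separately. Drop the index $\ell$ from $N_{\ell,i}$ and $t_{\ell,i}$, mark new sets with a prime, and put $s=\alpha^{\ell+1}$. Set $N'_0=L'_{\ell+1}$. For $i=1,\dots,M$, start from
\[
N'_{i-1}\cup\bigl(N_i\setminus B(p,2is)\bigr),
\]
scan $L'_\ell\cap B(p,(2i+1)s)$, and add each point at distance more than $t_i$ from the current set. The result is $N'_i$.

\begin{theorem}\label{thm:two}
This deterministic algorithm maintains a $(2+\epsilon)$-greedy permutation of $S$ in worst-case update time $(2/\epsilon)^{O(D)}\log\Delta$.
\end{theorem}
\begin{proof}
We show by induction that $N'_i$ is a maximal $t_i$-separated subset of $L'_\ell$ that agrees with $N_i$ outside $B(p,(2i+1)s)$. By Lemma~\ref{lem:tree}, $L_\ell$ and $L_{\ell+1}$ change only inside $B(p,s)$, which settles the case $i=0$. For $i\ge1$, a point of $N'_{i-1}$ lies in $N_{i-1}\subseteq N_i$ or in $B(p,(2i-1)s)$. Since $t_i\le s$, the starting set is $t_i$-separated. A point of $L'_\ell$ outside $B(p,(2i+1)s)$ was within distance $t_i$ of a point of $N_i$, and that point is retained. All other points of $L'_\ell$ are scanned. This proves the claim.

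The approximation factor follows from Fact~\ref{fact:chain}, because
\[
r_{N_{i-1}}(S)\le t_{i-1}+(1+\eta)\alpha^\ell\le(2+\epsilon)t_i .
\]
The repair involves only points of $L_\ell\cup L'_\ell$ in $B(p,(2M+2)s)$. Both $\alpha$ and $M$ are polynomial in $2/\epsilon$, so Fact~\ref{fact:pack} and Lemma~\ref{lem:tree} give the time bound. \qed
\end{proof}

\subsection{Extracting solutions}
Among the subsets $C\subseteq S$ of size $k$, the $k$-center problem minimizes $r_C(S)$. The remote-edge problem, for $k\ge2$, maximizes the smallest pairwise distance in $C$. A query for either problem is answered by reading the first $k$ entries of the list.

\begin{corollary}\label{cor:apps}
Within the bounds of Theorem~\ref{thm:main}, one can maintain a list of $S$ whose prefixes are simultaneously $(1+\sqrt5+\epsilon)$-approximate for $k$-center and remote-edge. Within those of Theorem~\ref{thm:two}, the factor is $4+\epsilon$. A query takes $O(k)$ time and evaluates no distances.
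\end{corollary}
\begin{proof}
We use the argument of \cite{Gonzalez85,RaviRT94}. In a $c$-greedy ordering, the points of $C_{k+1}$ have pairwise distances at least $r_{C_k}(S)/c$. Two of them share a cluster of an optimal $k$-center solution, so $r_{C_k}(S)$ is at most $2c$ times the optimal radius. Among any $k+1$ points of $S$, two have the same nearest point in $C_k$, and hence are within distance $2r_{C_k}(S)$. So $C_{k+1}$ is $2c$-approximate for remote-edge. Apply the two theorems with $\epsilon/2$ in place of $\epsilon$. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}
In doubling metrics of polynomial aspect ratio, the golden ratio separates the factors $c$ for which a $c$-greedy permutation may need linear recourse from those for which subpolynomial update time is possible. We have not settled the boundary case $c=\varphi$, or whether polylogarithmic update time is attainable for $\varphi<c\le2$.

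The lower bound uses a specially built metric, so the threshold in Euclidean spaces may be smaller. It also concerns the greedy property itself. It leaves open whether some other ordering, with all prefixes $(2+\epsilon)$-approximate for $k$-center, can be maintained efficiently.

\end{document}
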